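# Unsatisfiable random formulas on which Survey Propagation is trivial

Claude

*Autonomous unpublished manuscript*

**Abstract.** Survey Propagation (SP) can be written for any discrete constraint satisfaction problem, and its trivial solution is usually taken to mean that the problem is under-constrained. We show that this can be wrong by an arbitrarily large factor. For every $C$ we construct a non-uniform random $K$-SAT ensemble, with $K$ large and two blocks of variables, which is unsatisfiable at a certain clause density, although the distributional SP equations have only the trivial solution up to $C$ times that density. When one block consists of many-valued variables, we also prove that the SP iteration on the random instance converges to the trivial solution throughout such a range. This holds from any locally computed start that gives positive weight to null messages. The range then also contains a satisfiable phase with exponentially many clusters, in which all stable algorithms fail.

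## I. Introduction

In this paper we ask what the SP equations of a general constraint satisfaction problem (CSP) can say about its solutions. The equations were found for random satisfiability [2]. Braunstein, Mézard, Weigt and Zecchina [1] extended them to arbitrary discrete constraints, using joker states which record the values still allowed to a variable. Drawing on satisfiability and coloring, they associate non-trivial solutions of the equations with clustering. Their algorithm treats convergence to the trivial solution, in which only null messages are sent, as a sign that the remaining problem is easy, and passes it to another solver. They also propose to put the connection between SP and clusters on a rigorous basis.

A weak general form of this picture would be the following: if SP is trivial up to some density, then the random problem is satisfiable up to a universal fraction of that density. We prove that this is false, already for Boolean clauses. A threshold computed from a non-trivial SP solution, such as the zero of its complexity, can therefore be too large by any factor. Our formulas have independent clauses, Poisson degrees and locally tree-like factor graphs.

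The construction starts from a random formula with short clauses. We lengthen each clause with many literals on a second block of Boolean variables, the *switches*, and increase the number of clauses to compensate. Any fixed setting of the switches leaves behind a random formula of the original kind. If that kind is satisfiable only with exponentially small probability, a small block of switches cannot help. SP, however, treats each clause as being switched on by an independent rare event. By conditioning on the absence of contradictions, it discards inconvenient clauses separately at each variable. The main technical step is to show that the iteration reaches this regime from every initial distribution of surveys, however polarized.

For uniform random $K$-SAT the situation is very different. The SP prediction is the exact threshold for large $K$ [3] and is an upper bound for all $K\ge3$ [4]; see [5, 6] for further recent progress.

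Several limitations of SP are known. Cavity computations place the clustering of typical solutions somewhat before the onset of non-trivial surveys in some problems [7]. The one-step replica-symmetry-breaking description fails for the optimum of highly over-constrained NAE-SAT [8]. SP-guided decimation fails on satisfiable formulas for large $K$ [9]. Closest to our question, Hassani, Macris and Urbanke [10] found, numerically and by large-$K$ approximations, that spatial coupling moves the onset of non-trivial surveys up to the satisfiability threshold. We know of no earlier proof that the onset can lie beyond that threshold.

We borrow several tools. Matching clause-length distributions to a power series is an idea from erasure codes [11]. The count in Sec. IV A is the usual first moment for independent transversals, as in [12]. The satisfiability threshold in Sec. V is the MAX-SAT threshold of [13], which we obtain in our setting by Frieze's combination of second moment and concentration [14]. For clustering and algorithms we use the overlap-gap arguments of [15–17] and the correlation inequality of [18].

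Sec. II defines the ensembles and states the results. Sec. III reduces SP to a finite-dimensional inequality. Sec. IV applies it to Boolean formulas, and Sec. V to many-valued ones.

## II. Generalities

### A. Diluted formulas

There are $n$ *base variables* $x_i$, each with $q\ge2$ values. A literal is a statement $x_i=v$, and a clause is a disjunction of literals. We write w.h.p. for "with probability tending to 1 as $n\to\infty$", all other parameters being fixed.

**Definition 1.** A **base ensemble** is a finite set of patterns $u=(u_1,\dots,u_j)$ of values, with lengths $2\le |u|\le R$ and rates $c_u>0$. At density $\rho$, the **base formula** contains, independently for each $u$, a Poisson$(\rho c_un)$ number of clauses
$$(x_{i_1}=u_1)\vee\dots\vee(x_{i_j}=u_j),$$
with independent uniform indices.

**Definition 2.** Fix $0<\nu\le1$ and $K\ge 2R+2$, put $k_u=K-|u|$, and add $\lceil\nu n\rceil$ Boolean switches $\sigma_i$. The **diluted formula** $\Phi$ at density $\rho$ contains a Poisson$(2^{k_u}\rho c_un)$ number of clauses of pattern $u$. Each is completed by $k_u$ independent, uniformly chosen switch literals.

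Every clause of $\Phi$ has exactly $K$ literals, and the mean number of clauses per variable is proportional to $\rho$. If a variable is repeated in a clause, each occurrence has its own edge in the factor graph.

A clause is *active* under $\sigma$ if all its switch literals are false. For each fixed $\sigma$, the base parts of the active clauses form a base formula of density $\rho$. Hence, for every $K$,
$$\Pr(\Phi\text{ is satisfiable})\le 2^{\lceil\nu n\rceil}\Pr(\text{the base formula is satisfiable}).\tag{1}$$

### B. Survey propagation equations

We specialize the equations of [1]. A clause sends a variable either the null message or a warning that demands the value in its literal. The warning is sent when none of the other variables is allowed to satisfy the clause. Its probability is the survey $\eta_{a\to i}$.

Put $w(\eta)=-\ln(1-\eta)$. For an edge $(j,a)$, let $W_v$ be the sum of $w(\eta_{b\to j})$ over the other edges at $j$ whose literal has value $v$. On these edges no warning arrives with probability $e^{-\sum W}$. The value $v$, and no other, is demanded with probability $(e^{W_v}-1)e^{-\sum W}$. All other cases are contradictory and are conditioned away. The SP update is therefore
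$$\eta^{\rm new}_{a\to i}=\prod_{j\in I(a)\setminus i}\pi_{v(a,j)}(W^{j\to a}),\qquad
\pi_v(W)=\frac{\sum_{v'\ne v}(e^{W_{v'}}-1)}{1+\sum_{v'}(e^{W_{v'}}-1)}.\tag{2}$$
Here $I(a)$ lists the variables of $a$, and $v(a,j)$ is the value in the literal on $j$. For Boolean variables these are exactly the $K$-SAT equations of [1]. As in the map $\Lambda$ of [1], all edges are updated in parallel.

The denominator in (2) is at most $e^{\sum W}$, so
$$\pi_v(W^{j\to a})\le 1-e^{-\sum W}\le\sum_{b\ne a}\eta_{b\to j}.\tag{3}$$

**Definition 3.** A **local start** is a rule, independent of $n$, that gives each edge an initial survey with positive weight on the null message. The survey may depend measurably on a neighborhood of bounded radius and on independent random seeds attached to that neighborhood.

Constant starts and independent random starts are examples. After one update, all surveys have the form above, with $\eta<1$.

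### C. Histograms

As $n\to\infty$ the factor graph converges locally to a Poisson tree. On this tree the surveys arriving at a variable form Poisson processes. We call their intensities *histograms*. They are finite measures on $[0,1)$: one measure $\mu^v$ for each base value, and one measure $\mu^{\rm sw}$ for either sign of a switch.

Let $W_v$ be the sum of $w$ over a Poisson process of intensity $\mu^v$, and let $W,W'$ be two such sums for $\mu^{\rm sw}$, all independent. Put
$$\Pi^v=\pi_v\big((W_{v'})_{v'}\big),\qquad \Pi^{\rm sw}=\frac{e^{W'}-1}{e^W+e^{W'}-1}.$$
One update gives the new histograms
$$\begin{aligned}
\tilde\mu^v&=\rho\sum_u c_u2^{k_u}\sum_{l:\,u_l=v}\mathrm{Law}\Big(\Pi^{\rm sw}_1\cdots\Pi^{\rm sw}_{k_u}\prod_{l'\ne l}\Pi^{u_{l'}}\Big),\\
\tilde\mu^{\rm sw}&=\frac\rho\nu\sum_u c_uk_u2^{k_u-1}\,\mathrm{Law}\Big(\Pi^{\rm sw}_1\cdots\Pi^{\rm sw}_{k_u-1}\prod_{l}\Pi^{u_l}\Big),
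\end{aligned}\tag{4}$$
where all factors are independent copies.

The *distributional SP equations* are $\tilde\mu=\mu$. The *trivial solution* has all its mass at $0$. A *trajectory* is a sequence of iterates of (4), from arbitrary initial histograms. We follow the *loads*
$$y_v=\int\eta\,d\mu^v,\qquad |y|=\sum_vy_v,\qquad z=\int\eta\,d\mu^{\rm sw}.$$

No solution is lost by excluding $\eta=1$. If $\mu^{\rm sw}$ has an atom at 1, then with positive probability a switch receives opposite warnings with certainty, and SP is undefined. Otherwise $\Pi^{\rm sw}<1$, and no new histogram has an atom at 1.

### D. Two families of examples

**Theorem 1 (Boolean clauses).**

(a) *For every $C>1$ there are a base ensemble with $q=2$ and a $\nu>0$ such that the following hold for all large $K$. The formula $\Phi$ is w.h.p. unsatisfiable for every $\rho\ge1/C$. The distributional SP equations have only the trivial solution for every $\rho\le1$.*

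(b) *There are a base ensemble with $q=2$ and a $\nu>0$ such that the following hold for all large $K$ and $0.96\le\rho\le0.99$. The formula $\Phi$ is w.h.p. unsatisfiable. For each local start, w.h.p. the SP iteration on $\Phi$ converges to $0$ on every edge.*

With many-valued variables we obtain the unbounded factor and convergence together. Let $p=(p_j)$ be a probability distribution on $\{r,\dots,R\}$. The **matching ensemble** has $\nu=1$ and $c_u=p_jq^{-j}$ for every pattern of length $j$. Its base literals are thus uniform. Define
$$\frac1{\rho_{\rm SP}}=\max_{0\le g\le1}\sum_jjp_j\,g^{j-2}(1-g),$$
and let $\rho_*=2.678\ldots$ be the root greater than 1 of $\rho-1-\ln\rho=\ln2$.

To *$\delta$-resample* $\Phi$, delete each clause independently with probability $\delta$ and add an independent diluted formula of density $\delta\rho$.

**Definition 4.** A possibly randomized algorithm is **stable** if there are $\delta_n\in(0,1]$ with $n\delta_n\to\infty$ such that the following holds. When it is run with the same seed on $\Phi$ and on its $\delta_n$-resampling, the two outputs differ in $o(n)$ switches, in probability.

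This class includes local algorithms and suitably normalized polynomials of degree $o(n)$; see Sec. V D.

**Theorem 2 (many-valued clauses).** *For every $0<\varepsilon<1/2$ there is $r\ge3$ with the following property. Fix $R\ge r$, a distribution $p$ on $\{r,\dots,R\}$, and $\rho_0>0$. Take $q$ sufficiently large, and then $K$ sufficiently large. For every $0<\rho\le\rho_0$, the diluted matching ensemble behaves as follows.*

1. *If $\rho\le\rho_{\rm SP}-\varepsilon$, the distributional SP equations have only the trivial solution, and for each local start w.h.p. the iteration on $\Phi$ converges to $0$ on every edge. If $\rho\ge\rho_{\rm SP}+\varepsilon$, they have a non-trivial solution.*
2. *If $\rho\le\rho_*-\varepsilon$, then w.h.p. $\Phi$ is satisfiable. If $\rho\ge\rho_*+\varepsilon$, then w.h.p. every configuration violates $\Omega(n)$ clauses.*
3. *If $1+\varepsilon\le\rho\le\rho_*-\varepsilon$, then w.h.p. the solutions split into $e^{\Omega(n)}$ non-empty clusters at mutual Hamming distance $\Omega(n)$.*
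4. *If $\rho\ge1+\varepsilon$, every stable algorithm finds a solution with probability $o(1)$. If $\rho\le1-\varepsilon$, a stable polynomial-time algorithm finds one w.h.p.*

Only $\rho_{\rm SP}$ depends on $p$. Take $p_j=1/(jH)$, where $H=\sum_{j=r}^R1/j$. Since $\sum_jg^{j-2}(1-g)\le1$, we get
$$\rho_{\rm SP}\ge H\ge\ln(R/r),$$
which is as large as we like. Even a single large length $j$ gives a gap: then $\rho_{\rm SP}=\frac{j-1}{j}\big(1+\frac1{j-2}\big)^{j-2}$, which tends to $e>\rho_*$.

## III. Survey propagation on diluted formulas

### A. Reduction to the loads

Define
$$f_v(y)=\rho\sum_uc_u\sum_{l:\,u_l=v}\ \prod_{l'\ne l}\pi_{u_{l'}}(y).$$

**Lemma 3.** *Fix a base ensemble, $\nu$ and $\rho_0$. For all large $K$, every trajectory at every density $\rho\le\rho_0$ has the following properties.*

(i) *For all large $t$ and all $v$, $\;y_v^{t+1}\le f_v(y^t)+K^{-2}$.*

(ii) *If $\limsup_t|y^t|<1/K$, then $y^t\to0$ and $z^t\to0$.*

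*Proof.* Put $B=\rho_0\sum_u|u|c_u$ and $A=KB/\nu$. We may assume $A\ge1$. Recall that $k_u-1\ge K/2$.

The variable $Z=W'-W$ is symmetric. With $\varphi(Z)=1/(1+e^{-Z})$ we have
$$\Pi^{\rm sw}\le\varphi(Z),\qquad w(\Pi^{\rm sw})\le\max(Z,0)+\ln2.\tag{5}$$
Thus $2\,\mathbb E\Pi^{\rm sw}\le1$. This cancels the powers of 2 in (4), and for $t\ge1$ gives
$$z^t\le A,\qquad y^t_v\le\rho\sum_uc_u\,\#\{l:u_l=v\}.\tag{6}$$

*Switches are often nearly balanced.* Suppose that at some time $t\ge1$ and for some $L\ge1$,
$$\mu^{\rm sw}(w>L)\le1.\tag{7}$$
With probability at least $1/e$, the Poisson process has no point with $w>L$. Conditionally on this event,
$$\operatorname{Var}W=\int_{w\le L}w^2\,d\mu^{\rm sw}\le \frac{L^2}{1-e^{-L}}\,z\le2AL^2.$$
By Chebyshev's inequality, $W$ lies in a fixed interval of length $4L\sqrt A$ with unconditional probability at least $1/(2e)$. Cut this interval into at most $17\sqrt A$ pieces of length at most $L/4$. By Cauchy–Schwarz, $W$ and $W'$ fall in the same piece with probability at least $(2e)^{-2}/(17\sqrt A)$. Hence
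$$\Pr(|Z|\le L/4)\ge\tau:=\frac1{600\sqrt A}.\tag{8}$$

*Polarization decays.* By (5), a new survey can have $w>L/4+1$ only if each of its switch factors has $Z>L/4$. Each does so with probability at most $(1-\tau)/2$. Therefore
$$\tilde\mu^{\rm sw}(w>L/4+1)\le A(1-\tau)^{K/2}\le1$$
for large $K$, because $\tau K$ is of order $\sqrt K$.

So (7) passes from $L$ at time $t$ to $L/4+1$ at time $t+1$. It holds for some $L$ at time 1, since $\mu^{\rm sw}$ is a finite measure on $[0,1)$. It therefore holds with $L=2$ at all late times. At those times (8) gives
$$2\,\mathbb E(\Pi^{\rm sw})^2\le1-2\,\mathbb E[\varphi(Z)(1-\varphi(Z))]\le1-0.4\tau.$$
By (4), at all late times,
$$\int\eta^2d\mu^v\le\xi:=B(1-0.4\tau)^{K/2}=e^{-\Omega(\sqrt K)}.$$

*The fields on base variables concentrate.* Suppose $\int\eta^2d\mu^v\le\xi$ for all $v$. The sum of $\eta$ over the process of intensity $\mu^v$ has mean $y_v$ and variance at most $\xi$. Also $0\le\min(1,w(\eta)-\eta)\le4\eta^2$. Thus
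$$\mathbb E\min(1,|W_v-y_v|)\le\sqrt\xi+4\xi.$$
The function $\pi_v$ takes values in $[0,1]$, and its partial derivatives have absolute value at most 1. It follows that
$$|\mathbb E\Pi^v-\pi_v(y)|\le q(\sqrt\xi+4\xi).\tag{9}$$
Taking first moments in (4) gives $y_v^{t+1}\le f_v(y^t)+BRq(\sqrt\xi+4\xi)$. This proves (i).

*Small loads vanish.* By (3), $\mathbb E\Pi^v\le\min(1,|y|)$ and $2\,\mathbb E\Pi^{\rm sw}\le\min(1,4z)$. Patterns have length at least 2, so
$$z^{t+1}\le A|y^t|^2,\qquad |y^{t+2}|\le B(4z^{t+1})^{K/2}.$$
If $|y^t|\le1/K$ and $K$ is large, then $|y^{t+2}|\le B(4B|y^t|/\nu)^{K/2}\le|y^t|/2$. This proves (ii). ∎

### B. From the tree to the formula

The tree describes only a bounded number of updates. The remaining ones are controlled by expansion.

**Lemma 4.** *Let $K\ge14$, and suppose that the loads tend to $0$ along every trajectory. Then, for each local start, w.h.p. the iteration on $\Phi$ converges to $0$ on every edge.*

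*Proof.* On the limiting tree, once $t$ is large compared with the radius of the start, $\eta^t_{a\to i}$ depends only on the branch behind $a$. If $i$ is a switch, it does not depend on the sign of the literal on $i$. From then on, the histograms follow (4). By local convergence and uniform integrability of the degrees,
$$\lim_{t\to\infty}\lim_{n\to\infty}\frac1n\,\mathbb E\sum_{\rm edges}\eta^t=\lim_{t\to\infty}(|y^t|+2\nu z^t)=0.\tag{10}$$

We need two properties of the factor graph. The constants below depend on the ensemble but not on $n$.

First, there is $\gamma>0$ such that w.h.p. any $s\le\gamma n$ clauses contain at least $(K-2)s$ distinct variables. Indeed, if $\alpha n$ is the mean number of clauses, the expected number of exceptions of size $s$ is at most
$$\frac{(\alpha n)^s}{s!}\,2^{Ks}\Big(\frac{Ks}{\nu n}\Big)^{2s}\le(C_1s/n)^s.$$
For small $\gamma$, these bounds sum to $o(1)$. Consequently, in any $s\le\gamma n$ clauses, at most $4s$ positions carry a variable that occurs more than once in those clauses.

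Second, let $G(\Delta)$ be the set of clauses containing a variable of degree greater than $\Delta$. The degrees have bounded exponential moments of every order, so $\mathbb E|G(\Delta)|\le C_24^{-\Delta}n$. With probability $1-O(2^{-\Delta_0})$, we therefore have $|G(\Delta)|\le2^{-\Delta}n$ for all integers $\Delta\ge\Delta_0$. Take $\Delta_0\ge7$ with $2^{-\Delta_0}\le\gamma/4$, and assume both properties.

Let $D_t(\Delta)$ be the set of clauses that send some survey larger than $2^{-\Delta}$ at time $t$. We claim that if $\Delta\ge\Delta_0$ and $|D_t(\Delta)|\le\gamma n/2$, then
$$|D_{t+1}(\Delta+1)|\le\tfrac12|D_t(\Delta)|+2^{-\Delta}n.\tag{11}$$

Call a position *shared* if its variable also occupies another position belonging to a clause of $D_t(\Delta)$. Suppose a clause outside $G(\Delta)$ has three unshared positions. By (3), each of its new surveys is then at most $(\Delta2^{-\Delta})^2\le2^{-\Delta-1}$. So every clause of $D_{t+1}(\Delta+1)\setminus G(\Delta)$ has at least $K-2$ shared positions.

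If (11) fails, we can take $s=\lfloor|D_t(\Delta)|/2\rfloor+1$ such clauses. Applying the first property to their union with $D_t(\Delta)$ gives
$$(K-2)s\le4s+4|D_t(\Delta)|.$$
This is impossible for $K\ge14$, and (11) follows.

By (10), for a large fixed $t$ we have $|D_t(\Delta_0)|\le\gamma n/2$ with probability as close to 1 as we wish. Iterating (11) then shows that $D_{t+s}(\Delta_0+s)$ is empty for all large $s$. So all surveys tend to 0. The exceptional probability is made arbitrarily small by increasing $\Delta_0$ and then $t$. ∎

## IV. The $K$-SAT case

We call the two base values $0$ and $1$.

### A. An unbounded factor

We prove Theorem 1(a). Let $H_k=\sum_{i\le k}1/i$, take $R$ large, and put $d=R^4$. The base ensemble consists of

- the *negative* pattern $(0,0)$, with rate $d/2$;
- the *positive* patterns $(1,\dots,1)$ of lengths $2\le j\le R$, with rates $H_{j-1}/(2dj)$.

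A solution is an independent set in the graph of negative clauses that meets every positive clause.

*Unsatisfiability.* By monotonicity it suffices to take $\rho=1/C$. Put $S=\sum_{j=2}^RH_{j-1}/j$. Then $S\le R$ and $S\sim\frac12\ln^2R$. Choose $R\ge3$ so that $\rho^2S/16>\ln R$.

The number of positive clauses is Poisson with mean $an$, where $a=\rho S/(2d)$. Except with probability $e^{-\Omega(n)}$, there are at least $M=\lceil an/2\rceil$ of them. Expose $M$ of them in order. Each meets an earlier one with conditional probability at most $R^2M/n\le1/(2R)$. The probability that at least half do so is at most $2^M(2R)^{-M/2}=e^{-\Omega(n)}$.

We may thus assume that there are $M'\ge an/4$ pairwise disjoint positive clauses. A solution selects one variable from each of them, with no negative clause among the selected variables. The expected number of such selections is at most
$$R^{M'}\exp\Big(-\frac{\rho dM'^2}{2n}\Big)\le\exp\Big(-M'\Big(\frac{\rho^2S}{16}-\ln R\Big)\Big)=e^{-\Omega(n)}.$$
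By (1), for small enough $\nu$ the diluted formula is w.h.p. unsatisfiable, for every $K$.

*Surveys.* Let $\rho\le1$. From (2),
$$\pi_0(y)\le(e^{y_1}-1)e^{-y_0},\qquad \pi_1(y)\le1-e^{-y_0}.$$
Since $\sum_{k\ge1}H_kg^k=-\ln(1-g)/(1-g)$, we get
$$f_0(y)\le d\,(e^{y_1}-1)e^{-y_0},\qquad f_1(y)\le\frac{y_0e^{y_0}}{2d}.$$

Consider any solution of the distributional equations, viewed as a constant trajectory. By (6), $y_1\le R^2/(2d)\le1/2$, so $e^{y_1}-1\le\frac32y_1$. Lemma 3(i) gives
$$y_1\le\frac{y_0e^{y_0}}{2d}+K^{-2},\qquad
y_0\le\tfrac32d\,y_1e^{-y_0}+K^{-2}\le\tfrac34y_0+\big(\tfrac32d+1\big)K^{-2}.$$
Hence $|y|=O(K^{-2})$, which is less than $1/K$ for large $K$. By Lemma 3(ii), the solution is trivial. ∎

### B. Convergence of the iteration

We prove Theorem 1(b). Take $R=200$, and give every pattern of length $2\le j\le R$ the rate $2^{-j}b_j$, where
$$b_j=\frac{2^j-2}{j(j-1)}.$$

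Put $\hat y=\max(y_0,y_1)$ and $g=(e^{\hat y}-1)/(2e^{\hat y}-1)$. Then $(\pi_0(y)+\pi_1(y))/2\le g<1/2$, and
$$f_v(y)\le\rho\sum_{k\ge1}\frac{2^k-1}{k}g^k=\rho\ln\frac{1-g}{1-2g}=\rho\hat y.$$
For $\rho\le0.99$, Lemma 3(i) gives $\limsup_t\hat y^t\le100K^{-2}$. Lemmas 3(ii) and 4 now give convergence.

For unsatisfiability, use $-\ln(1-x)\ge x+x^2/2$ and $\sum_{j\ge2}b_j2^{-j}=\ln2$. Keeping the quadratic terms only for $j=2,3$, we find
$$-\sum_{j=2}^Rb_j\ln(1-2^{-j})\ge\ln2-\frac1R+\frac1{32}+\frac1{128}>0.727.$$
Except with probability $e^{-\Omega(n)}$, the base formula has at least $0.999\rho b_jn$ clauses of each length $j$. Given such counts, its expected number of solutions is at most $\exp(n(\ln2-0.999\cdot0.727\rho))$. This is exponentially small for $\rho\ge0.96$. Choose $\nu$ small and apply (1). ∎

## V. The many-valued case

This section proves Theorem 2.

### A. The onset of non-trivial surveys

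Put $X=\sum_v(e^{y_v}-1)$. The average of $\pi_v(y)$ over $v$ is $(1-1/q)X/(1+X)$. Therefore
$$|f(y)|=\rho\sum_jjp_j\Big(\Big(1-\frac1q\Big)\frac X{1+X}\Big)^{j-1}\le\frac\rho{\rho_{\rm SP}}X.$$

Suppose $\rho\le\rho_{\rm SP}-\varepsilon$. By (6), after one update $y_v\le\rho_0R/q$, so $X\le e^{\rho_0R/q}|y|$. At late times Lemma 3(i) gives
$$|y^{t+1}|\le\Big(1-\frac\varepsilon{\rho_{\rm SP}}\Big)e^{\rho_0R/q}\,|y^t|+qK^{-2}.$$
For large $q$ the coefficient is less than 1, and so $\limsup_t|y^t|=O(K^{-2})$. Lemmas 3(ii) and 4 prove the first half of part 1.

Now suppose $\rho\ge\rho_{\rm SP}+\varepsilon$. Let $g_*\in(0,1)$ attain the maximum defining $\rho_{\rm SP}$, and put $y_*=g_*/(1-g_*)$. Let $\mathcal M$ be the set of families of histograms that have the total masses prescribed by (4) and satisfy
$$\int w^2d\mu\le1/K\ \text{ for each histogram},\qquad |y|\ge y_*,\qquad z\ge\sqrt K.$$
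The total masses are of order at least $2^K$, so suitable point masses show that $\mathcal M$ is non-empty. It is convex. It is weakly compact, because the first condition gives tightness in $[0,1)$. The map (4) is weakly continuous. We check that it preserves $\mathcal M$.

On $\mathcal M$ we have $\mathbb EZ^2\le2/K$. By (5), for large $K$,
$$2\,\mathbb E(\Pi^{\rm sw})^2\le0.6,\qquad \mathbb E\,w(\Pi^{\rm sw})^2\le1.$$
Convexity gives $w(ab)\le b\,w(a)$ for $b\in[0,1]$. Apply this with $a$ equal to one switch factor in (4). Every new histogram then satisfies $\int w^2d\tilde\mu\le2A(0.6)^{K/2-1}\le1/K$.

Next,
$$1-2\,\mathbb E\Pi^{\rm sw}=\mathbb E\frac1{e^W+e^{W'}-1}\le\mathbb Ee^{-W}=e^{-z}\le e^{-\sqrt K}.$$
Thus $(2\,\mathbb E\Pi^{\rm sw})^K=1-o_K(1)$. Since $\eta\le w(\eta)$, estimate (9) applies with $\xi=1/K$. Since $X\ge|y|\ge y_*$, the average of $\mathbb E\Pi^v$ is at least $(1-1/q)g_*-o_K(1)$. Consequently
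$$|\tilde y|\ge\Big(1-\frac1q\Big)^R\frac\rho{\rho_{\rm SP}}\,y_*-o_K(1)\ge y_*,\qquad \tilde z=\Omega(K)\ge\sqrt K,$$
for large $q$ and then large $K$. The Schauder–Tychonoff theorem gives a fixed point in $\mathcal M$, which is non-trivial. This proves part 1.

### B. Satisfiability

Let $V(\sigma)$ be the number of active clauses. It is Poisson with mean $\rho n$. For $0<\theta<\rho$, put
$$I(\rho,\theta)=\rho-\theta-\theta\ln(\rho/\theta).$$
Then $\Pr(V(\sigma)\le\theta n)$ is at most $e^{-nI(\rho,\theta)}$, and equals $e^{-nI(\rho,\theta)+o(n)}$.

Let $h$ be the binary entropy in nats. Since $I(\rho_*,1)=\ln2$, we can fix $0<\kappa\le\varepsilon/4$, depending only on $\varepsilon$, such that
$$I(\rho_*+\varepsilon,1+2\kappa)>\ln2,\qquad I(\rho_*-\varepsilon,1-\kappa)+h(\kappa)<(1-\kappa)\ln2.\tag{12}$$
We choose $r$ so that $e^2(1-\kappa/2)^{r-3}\le1/2$. The next lemma says that the base variables can satisfy about $n$ active clauses.

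**Lemma 5.**

(i) *For large $q$, with probability at least $1-e^{-n}$, every configuration that violates at most $\kappa n$ clauses has $V(\sigma)\le(1+2\kappa)n$.*

(ii) *Conditionally on the switch literals of all clauses, any given $\sigma$ with $V(\sigma)\le(1-\kappa/2)n$ extends to a solution with probability $1-O(1/n)$. The extension can be found by bipartite matching.*

*Proof.* Given the switch literals, the base literals are independent and uniform.

(i) Fix $\sigma$ with $V(\sigma)>(1+2\kappa)n$, and list $\lfloor(1+2\kappa)n\rfloor+1\le2n$ of its active clauses. An assignment makes only $n$ base literals true. If it satisfies all but at most $\kappa n$ of the listed clauses, then more than $\kappa n$ of them repeat a base literal of an earlier one. Each clause does this with conditional probability at most $2R^2/q$. The union bound, including the choice of $\sigma$, is $2^n4^n(2R^2/q)^{\kappa n}\le e^{-n}$.

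(ii) It suffices to match the active clauses to distinct base variables that they contain. If this is impossible, Hall's theorem gives $s+1$ active clauses whose base variables lie in a set of size $s$, with $1\le s\le(1-\kappa/2)n$. The probability of this is at most
$$\sum_s\binom ns\binom n{s+1}\Big(\frac sn\Big)^{r(s+1)}
\le\sum_s\Big(e^2\Big(\frac sn\Big)^{r-2}\Big)^{s+1}
\le\sum_s\Big(\frac s{2n}\Big)^{s+1}=O(1/n).\qquad∎$$

For $\rho\ge\rho_*+\varepsilon$, (12) and a union bound show that w.h.p. every $\sigma$ has $V(\sigma)>(1+2\kappa)n$. By Lemma 5(i), every configuration then violates more than $\kappa n$ clauses.

For the other direction, we use that distant switch configurations have almost disjoint sets of active clauses. Suppose $\sigma^1,\dots,\sigma^m$ have pairwise distances at least $\beta n$. For each $l$, count the clauses that are active under $\sigma^l$ and under none of the others. These counts are independent Poisson variables with means at least $\rho'n$, where $\rho'=\rho(1-m(1-\beta)^{K/2})$. For $\theta<\rho'$ this gives
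$$\Pr\big(V(\sigma^l)\le\theta n\text{ for all }l\big)\le e^{-mnI(\rho',\theta)}.\tag{13}$$

Take $\rho=\rho_*-\varepsilon$. Let $Q$ be a subcube obtained by fixing the first $\lfloor\kappa n\rfloor$ switches, and let $Y$ count the $\sigma\in Q$ with $V(\sigma)\le(1-\kappa)n$. By (12), $\mathbb EY\ge e^{nh(\kappa)}$ for large $n$.

Pairs at distance at most $\kappa n$ contribute at most $e^{nh(\kappa)}\mathbb EY$ to $\mathbb EY^2$. For the other pairs use (13) with $m=2$. This gives $\mathbb EY^2\le e^{\zeta n}(\mathbb EY)^2$ for large $n$, where $\zeta=\zeta(K)>0$ tends to 0 as $K\to\infty$. So $U=\min_{\sigma\in Q}V(\sigma)$ satisfies
$$\Pr(U\le(1-\kappa)n)\ge e^{-\zeta n}.\tag{14}$$

We now use Wu's inequality [19]. Let $F$ be a function of independent Poisson variables with means $\lambda_a$, and let $D_aF$ be its change when the $a$-th variable is increased by one. Then
$$\operatorname{Ent}(e^F)\le\mathbb E\Big[e^F\sum_a\lambda_a\psi(D_aF)\Big],\qquad\psi(x)=xe^x-e^x+1.$$
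Here the Poisson variables are the multiplicities of all possible clauses. Adding a clause raises $U$ by 0 or 1, and by 1 only if the clause is active under a chosen minimizer. Such clauses have total intensity $\rho n$.

Take $F=-sU$ with $s>0$, and use $\psi(-s)\le s^2/2$. We obtain
$$\frac d{ds}\Big(\frac1s\ln\mathbb Ee^{-sU}\Big)\le\frac{\rho n}2,\qquad\text{so}\qquad \ln\mathbb Ee^{-s(U-\mathbb EU)}\le\frac{s^2\rho n}2.$$
It follows that $\operatorname{Var}U\le\rho n$ and $\Pr(U\le\mathbb EU-x)\le e^{-x^2/(2\rho n)}$. Comparing with (14) gives $\mathbb EU\le(1-\kappa+\sqrt{2\rho\zeta})n$. For large $K$, Chebyshev's inequality then gives $U\le(1-\kappa/2)n$ w.h.p.

By Markov's inequality, w.h.p. at least half of the subcubes contain such a $\sigma$. Choose one in each, using only the switch literals. By Lemma 5(ii) and Markov's inequality again, w.h.p. at least half of the chosen ones extend. Thus w.h.p.
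$$\text{at least }2^{\kappa n-3}\text{ switch configurations occur in solutions.}\tag{15}$$
By monotonicity, (15) also holds at all smaller densities. This proves part 2.

### C. Clustering

Let $\rho\ge1+\varepsilon\ge1+4\kappa$. Put
$$\theta=1+2\kappa,\qquad I_0=I(1+3\kappa,\theta),\qquad m=\lceil2/I_0\rceil.$$
Choose $0<\beta<1/4$ with $h(2\beta)\le\frac12\min(I_0,\kappa\ln2)$. Take $K$ large enough that $\rho'\ge1+3\kappa$ in (13).

A *ladder* is a sequence $\sigma^1,\dots,\sigma^m$ in which each term after the first has distance in $(\beta n,2\beta n]$ from the set of its predecessors. There are at most $m^m2^ne^{mnh(2\beta)}$ ladders. By (13),
$$\Pr\big(\text{some ladder has }V(\sigma^l)\le\theta n\text{ for all }l\big)\le m^me^{-(1-\ln2)n}.\tag{16}$$
By Lemma 5(i), w.h.p. no ladder consists of switch parts of solutions.

Join two solutions when their Hamming distance is at most $\beta n$, and call the connected components *clusters*. Distinct clusters are more than $\beta n$ apart.

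Within a cluster, build a partial ladder greedily. Suppose that some switch part in the cluster is farther than $\beta n$ from all the terms chosen so far. Follow a path to it from the solution that gave the first term. The first switch part on this path that is farther than $\beta n$ from all chosen terms is within $2\beta n$ of one of them, so it extends the ladder.

The process must stop before reaching $m$ terms. The switch parts of a cluster are therefore covered by fewer than $m$ balls of radius $\beta n$, and number at most $m2^{\kappa n/2}$. Together with (15), this proves part 3.

### D. Stable algorithms

We first check that Definition 4 covers the usual classes. For an algorithm that computes each switch from a neighborhood of bounded radius, take $\delta_n=n^{-1/2}$. Only $o(n)$ neighborhoods then change.

Next let $F$ be an $\mathbb R^n$-valued polynomial of degree $1\le D=o(n)$ in the clause multiplicities, with $\mathbb E\|F\|^2=O(n)$. Round each coordinate by comparing it with an independent uniform threshold in $[-1,1]$. Resampling multiplies the orthogonal (Charlier) polynomials of degree $k$ by $(1-\delta)^k$, so
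$$\mathbb E\|F(\Phi)-F(\Phi')\|^2\le2\delta D\,\mathbb E\|F\|^2.$$
With $\delta=(nD)^{-1/2}$, the rounded outputs differ in $o(n)$ places in expectation. In both cases, the base variables may be chosen by any method.

We now prove part 4. If $\rho\le1-\varepsilon$, set all switches to true and apply Lemma 5(ii). The switch output is constant, so this algorithm is stable.

Let $\rho\ge1+\varepsilon$, and suppose that a stable algorithm succeeds with probability at least $b>0$ along a subsequence of $n$. Put $T_0=\lceil\delta_n^{-1}\ln(2/\kappa)\rceil$, and let $T$ be a power of 2 in $[mT_0,2mT_0]$. Then $T=o(n)$. Repeated resampling gives a stationary reversible chain $\Phi_0,\dots,\Phi_T$. Run the algorithm on each formula with one common seed, and call the switch outputs $\sigma_0,\dots,\sigma_T$.

Call a step *good* if both of its outputs are solutions and their switch parts are within distance $\beta n$. One resampling is the composition of two equal smaller ones, and its two ends are conditionally i.i.d. given the middle formula and the seed. A step is therefore good with probability at least $b^2-o(1)$.

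Let $a_s$ be the probability that $s$ consecutive steps are good. As in [18], condition on the middle formula and the seed. Reversibility and Jensen's inequality give $a_{2s}\ge a_s^2$. Hence
$$a_T\ge(b^2-o(1))^T=e^{-o(n)}.\tag{17}$$

On the other hand, each of the following events has probability $e^{-\Omega(n)}$.

- *Some $\Phi_t$ has a solution with $V>\theta n$.* This follows from Lemma 5(i).
- *For some times $t_1,\dots,t_m$ and some ladder, each $\sigma^l$ has $V\le\theta n$ in $\Phi_{t_l}$.* The multiplicities of different clauses evolve independently. So the proofs of (13) and (16) apply to each of the at most $(T+1)^m$ choices of times.
- *For some $t\le T-T_0$, a configuration within $\beta n$ of $\{\sigma_0,\dots,\sigma_t\}$ has $V\le\theta n$ in $\Phi_{t+T_0}$.* The clauses of $\Phi_{t+T_0}$ that were added after time $t$ are independent of $\sigma_0,\dots,\sigma_t$. They form a diluted formula of density at least $\rho(1-\kappa/2)\ge1+3\kappa$. The probability is thus at most $(T+1)^2e^{n(h(\beta)-I_0)}$.

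Suppose that all steps are good and none of these events occurs. Set $t_1=0$. Let $t_{l+1}$ be the first time after $t_l$ at which the output is farther than $\beta n$ from all of $\sigma_{t_1},\dots,\sigma_{t_l}$. Since the first and third events do not occur, $t_{l+1}\le t_l+T_0$. Since the steps are good, the new output is within $2\beta n$ of one of the earlier chosen ones. We obtain a ladder, so the second event occurs, which is a contradiction.

Thus $a_T=e^{-\Omega(n)}$, contrary to (17). This completes the proof of Theorem 2. ∎

## VI. What's next

Our results concern solutions of the distributional equations and iterations from local starts. They do not exclude fixed points on a finite formula that are built from global knowledge of that formula. Also, in Theorem 1(a) we prove that no non-trivial solution exists, but not that the iteration converges. It would be interesting to obtain both an unbounded factor and convergence with Boolean clauses.

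A second direction is to find conditions on the constraints under which trivial surveys do imply satisfiability. Our factor grows only when $K$ grows, and the case of binary constraints, which includes coloring, remains open. One may also ask whether the versions of SP that penalize contradictions by a finite amount, instead of forbidding them, detect the transition in diluted formulas.
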